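# A SHORT PROOF OF THE WU–YE CONDITIONS FOR ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Ye proved that a lower semicontinuous inequality $f(x)\le 0$ on a Banach space is solvable and has an error bound near a point where $f$ is small enough, provided that the abstract subgradients of $f$ at the nearby infeasible points stay away from zero. We prove their theorem, with its original constants, directly from the definitions. The proof consists of one inexact proximal iteration, a telescoping sum, and a passage to the limit. It quotes no variational principle and uses neither a partial order nor nested sets. The same selection rule proves their second-order theorem in a Hilbert space and their descent criteria in a complete metric space. Under the bound on the level of $f$ imposed in the second-order theorem, it also lowers the constant from $2\mu$ to the optimal $\mu/2$.

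**Key words.** error bounds, inequality systems, abstract subdifferentials, proximal iteration, second-order conditions

**AMS subject classifications.** 49J52, 90C26, 90C31

## 1. Introduction.

Consider a lower semicontinuous (l.s.c.) function $f:X\to(-\infty,+\infty]$ on a complete metric space $(X,d)$, and write

$$S:=\{x\in X: f(x)\le 0\},\qquad d_S(x):=\inf_{s\in S}d(x,s),\qquad f(x)_+:=\max\{f(x),0\}.$$

An *error bound* estimates $d_S(x)$ by a multiple of a power of $f(x)_+$. Since $d_\emptyset=+\infty$, a finite estimate at a single point already shows that $S$ is nonempty. We denote open balls by $B(x,\delta)$, with $B(x,+\infty)=X$.

The subject goes back to Hoffman's work on linear systems [13]. For l.s.c. functions, Wu and Ye [21] obtained a first-order condition in Banach spaces (their Theorem 2.2), a second-order condition in Hilbert spaces (their Theorem 3.1), and several descent criteria (their Theorem 4.1). Their first-order proof follows Ioffe [14] in combining Ekeland's principle [8] with a sum rule. The shortest treatments known to us use the same two ingredients, organized through slopes; see Azé and Corvellec [2], Ioffe [15, Lemma 7.1], and Cuong and Kruger [5, Proposition 3.1]. The recent descent criteria of Han [10] also rest on Ekeland's principle. In all of these, the existence argument is contained in that principle, which is usually proved by constructing a minimal element of a partial order (see, e.g., [9, section 3.2]). The second-order theorem rests instead on the smooth principle of Borwein and Preiss [3]. It was carried over to some other Banach spaces by He and Sun [11].

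Our main purpose is to give a simpler complete proof of the first-order theorem, existence argument included. This is done in section 2. Sections 3 and 4 treat the second-order theorem and the descent criteria in the same way.

We use a single selection rule. Given a function $F_n:X\to[0,+\infty]$ that is finite at $u_n$, choose $u_{n+1}$ such that

$$F_n(u_{n+1})\le F_n(u_n)\qquad\text{and}\qquad F_n(u_{n+1})\le \inf_X F_n+2^{-n}. \tag{1}$$

This is always possible: take a point satisfying the second inequality, and replace it with $u_n$ if $u_n$ has the smaller value.

With $F_n$ equal to $f_+$ plus a penalty for leaving $u_n$, this is an inexact proximal step, a familiar idea [18]. Such steps with a distance as the penalty, and their connection with Ekeland's principle, appear in Attouch and Soubeyran [1]. Hiriart-Urruty [12] proved the principle in $R^n$ by one exact penalized minimization. Recent related constructions assume local compactness [4], the existence of gradient flows [6], or convexity and the existence of exact proximal points [7]. The accumulated quadratic penalties in section 3 are the device of Borwein and Preiss [3]; see also [16, 17]. We claim no new variational principle. Our contribution is the short direct route to the theorems of [21] and the improved constant that it produces.

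For section 3 we need two notions in a real Hilbert space, at a point $x$ where $f$ is finite.

- A vector $\xi$ belongs to the *proximal subdifferential* $\partial^\pi f(x)$ if, for some $M>0$ and all $v$ near $x$,
$$f(v)\ge f(x)+\langle\xi,v-x\rangle-M\|v-x\|^2.$$
- For such a $\xi$, the *lower second-order subderivative* in the direction $w$ is
$$d^2_-f(x|\xi)(w):=\liminf_{w'\to w,\ t\to0^+}\frac{f(x+tw')-f(x)-t\langle\xi,w'\rangle}{t^2}.$$

## 2. The condition in terms of subdifferentials.

The following axioms are those of Wu and Ye [20, 21].

DEFINITION 2.1. *Let $X$ be a Banach space. An abstract subdifferential assigns a set $\partial_\omega f(x)\subseteq X^*$ to each l.s.c. function $f$ and each point $x$ where $f$ is finite, subject to these rules:*

- ($\omega_1$) *Functions that agree near $x$ have the same subdifferential at $x$.*
- ($\omega_2$) *If $x$ is a local minimizer of $f$, then $0\in\partial_\omega f(x)$.*
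- ($\omega_3$) *If $f$ is convex and $L$-Lipschitz near $x$, then $\|\xi\|_*\le L$ for all $\xi\in\partial_\omega f(x)$.*
- ($\omega_4$) *Let $h$ be Lipschitz near $x$, let $\zeta\in\partial_\omega(f+h)(x)$, and let $\eta>0$. Then there are $y,z\in B(x,\eta)$, $\xi\in\partial_\omega f(y)$, and $\xi'\in\partial_\omega h(z)$ with*
$$|f(y)-f(x)|<\eta,\qquad |h(z)-h(x)|<\eta,\qquad \|\zeta-\xi-\xi'\|_*<\eta.$$

THEOREM 2.2 (Wu and Ye [21, Theorem 2.2]). *Let $f:X\to(-\infty,+\infty]$ be l.s.c. on a Banach space $X$. Let $x_0\in X$, $0<\mu<+\infty$, and $\delta,\epsilon\in(0,+\infty]$, where either $\epsilon\le\delta/(2\mu)$ or $x_0\in S$. Assume that $T:=B(x_0,\delta/2)\cap f^{-1}(-\infty,\epsilon)$ is nonempty and that*

$$\|\xi\|_*\ge\mu^{-1}\quad\text{whenever } y\in B(x_0,\delta),\ \ 0<f(y)<\epsilon,\ \ \xi\in\partial_\omega f(y). \tag{2}$$

*Then $S\neq\emptyset$ and $d_S(u)\le\mu f(u)_+$ for every $u\in T$.*

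*Proof.* It is enough to prove the estimate for $u\in T$ with $f(u)>0$. We may assume that $\mu f(u)<\delta/2$, for otherwise we are in the case $x_0\in S$, and $d_S(u)\le\|u-x_0\|<\mu f(u)$. Fix $c$ with $2f(u)/\delta<c<\mu^{-1}$.

Start from $u_0:=u$ and apply (1) to $F_n(v):=f(v)_++c\|v-u_n\|$. The two inequalities give

$$c\|u_{n+1}-u_n\|\le f(u_n)_+-f(u_{n+1})_+, \tag{3}$$

$$f(u_{n+1})_+\le f(v)_++c\|v-u_n\|+2^{-n}\quad\text{for all }v\in X. \tag{4}$$

Summing (3) shows that $f(u_n)_++c\|u_n-u\|\le f(u)$ and that the step lengths have a finite sum. Thus $u_n$ converges to some $x$. Letting $n\to\infty$ here and in (4), we obtain by lower semicontinuity

$$f(x)_++c\|x-u\|\le f(u),\qquad f(x)_+\le f(v)_++c\|v-x\|\quad\text{for all }v\in X. \tag{5}$$

In particular, $f(x)<\epsilon$ and $\|x-u\|\le f(u)/c<\delta/2$, so $x\in B(x_0,\delta)$.

Suppose that $f(x)>0$. Then $f=f_+$ near $x$, and (5) makes $x$ a local minimizer of $f+c\|\cdot-x\|$. By ($\omega_2$), ($\omega_4$), and ($\omega_3$), for each $\eta>0$ there are $y\in B(x,\eta)$ and $\xi\in\partial_\omega f(y)$ with $|f(y)-f(x)|<\eta$ and $\|\xi\|_*<c+\eta$. For small $\eta$ this violates (2).

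Hence $x\in S$ and $d_S(u)\le f(u)/c$. Now let $c\uparrow\mu^{-1}$. □

*Remark* 2.1. The inequalities (5) are the nonstrict form of Ekeland's conclusion, and the use of the sum rule after (5) is the standard one [2, 5, 14, 21]. Compared with the slope proofs, the saving lies in reaching (5).

The usual route orders $X$ by declaring $v\preceq w$ when $f(v)_++c\|v-w\|\le f(w)_+$. One checks that the sets $\{v:v\preceq u_n\}$ are closed and nested, nearly minimizes $f_+$ on each, shows that their diameters vanish, and proves that their common point is minimal. Rule (1) compares $u_{n+1}$ with *every* $v\in X$. The required minimality is therefore just the limit of (4), and none of those verifications arises.

Compared with [21], the proof also dispenses with ($\omega_1$) and with the auxiliary radii. The first inequality in (5) controls the level of $x$, its location, and the final distance at once.

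*Remark* 2.2. Completeness is used once, to obtain $x$, and that use cannot be removed. Following the idea of Sullivan [19], let $X$ be an incomplete normed space, take $z\notin X$ in its completion, and put $f(x):=\|x-z\|$. This function is convex and Lipschitz, so each Clarke subgradient $\xi$ at $x$ satisfies $\|\xi\|_*\|v-x\|\ge f(x)-f(v)$ for all $v\in X$. Letting $v\to z$ gives $\|\xi\|_*\ge1$. Thus (2) holds with $\mu=1$ and $\delta=\epsilon=+\infty$, although $S$ is empty.

## 3. The second-order condition.

We now square the penalties and retain the earlier ones, as in [3]. A sum of squared Hilbert distances is a quadratic function, so expanding it yields both a proximal subgradient and a curvature bound. The next statement contains [21, Theorem 3.1], where the constant is $2\mu$ in both cases.

THEOREM 3.1. *Let $f:X\to(-\infty,+\infty]$ be l.s.c. on a Hilbert space $X$. Let $x_0\in X$, $0<\mu<+\infty$, and $\delta,\epsilon\in(0,+\infty]$, and assume that $T:=B(x_0,\delta/2)\cap f^{-1}(-\infty,\epsilon)$ is nonempty. Suppose that whenever*

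$$x\in B(x_0,\delta),\quad 0<f(x)<\epsilon,\quad \xi\in\partial^\pi f(x),\quad \|\xi\|\le\min\{2\sqrt{2\epsilon/\mu},\ \delta/\mu\}, \tag{6}$$

*at least one of the following holds:*

(i) *$d^2_-f(x|\xi)(w)\le-2/\mu$ for some unit vector $w$.*

(ii) *For some $t_n\to0^+$ and $w_n\in X$ with $\|w_n\|\to1$,*
$$\lim_{n\to\infty}\frac{f(x+t_nw_n)_+-f(x)_+-t_n\langle\xi,w_n\rangle}{t_n^2}\le-\frac2\mu.$$

*Then we have the following conclusions:*

(a) *If $\epsilon\le\delta^2/(8\mu)$, then $S\ne\emptyset$ and $d_S^2(u)\le(\mu/2)f(u)_+$ for every $u\in T$.*

(b) *If $x_0\in S$, then $d_S^2(u)\le2\mu f(u)_+$ for every $u\in T$, with no restriction on $\epsilon$.*

*Proof.* Let $u\in T$ with $f(u)>0$. The inequality $f(u)\ge\delta^2/(8\mu)$ cannot occur in (a), and in (b) it gives $d_S^2(u)<\delta^2/4\le2\mu f(u)$. So it suffices to show that $d_S^2(u)\le(\mu/2)f(u)$ when

$$f(u)<\min\{\epsilon,\ \delta^2/(8\mu)\}. \tag{7}$$

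Fix $1/(2\mu)<c<\kappa<2/\mu$. The weights $c_0:=c$ and $c_k:=(\kappa-c)/(k(k+1))$, $k\ge1$, have sum $\kappa$. Start from $u_0:=u$ and apply (1) to

$$F_n(v):=f(v)_++\sum_{k=0}^n c_k\|v-u_k\|^2.$$

For $n\ge1$ we have $F_n(u_n)=F_{n-1}(u_n)$. Hence $F_n(u_{n+1})\le F_{n-1}(u_n)\le\cdots\le f(u)$, and

$$c_n\|u_{n+1}-u_n\|^2=F_n(u_{n+1})-F_{n-1}(u_{n+1})\le F_{n-1}(u_n)-\inf_XF_{n-1}\le2^{1-n}.$$

The step lengths are thus $O(n2^{-n/2})$, so $u_n$ converges to some $x$. In particular, $P(v):=\sum_{k\ge0}c_k\|v-u_k\|^2$ is finite everywhere. For $m\le n$ and $v\in X$,

$$F_m(u_{n+1})\le F_n(u_{n+1})\le\min\{f(u),\ f(v)_++P(v)+2^{-n}\}.$$

Let $n\to\infty$, using the lower semicontinuity of $F_m$, and then let $m\to\infty$. We get

$$f(x)_++P(x)\le\min\{f(u),\ f(v)_++P(v)\}\quad\text{for all }v\in X. \tag{8}$$

By (7) and (8), $f(x)<\epsilon$ and $\|x-u\|^2\le f(u)/c<\delta^2/4$, so $x\in B(x_0,\delta)$.

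Put $\xi:=2\sum_{k\ge0}c_k(u_k-x)$. Expanding the squares gives $P(v)=P(x)-\langle\xi,v-x\rangle+\kappa\|v-x\|^2$. Therefore (8) implies

$$f(v)_+-f(x)_+-\langle\xi,v-x\rangle\ge-\kappa\|v-x\|^2\quad\text{for all }v\in X. \tag{9}$$

Moreover, the Cauchy–Schwarz inequality, (8), and (7) give

$$\|\xi\|^2\le4\kappa P(x)\le 8f(u)/\mu\le\min\{8\epsilon/\mu,\ \delta^2/\mu^2\}.$$

Suppose that $f(x)>0$. Then $f=f_+$ near $x$, so (9) shows that $\xi\in\partial^\pi f(x)$, and all of (6) holds. But (9) also bounds the limits in (i) and (ii) from below by $-\kappa>-2/\mu$, contrary to the hypothesis.

Hence $x\in S$ and $d_S^2(u)\le f(u)/c$. Now let $c\uparrow2/\mu$. □

*Example* 3.1. The constant in (a) cannot be lowered. On a nonzero Hilbert space take $f(x):=1-2\|x\|^2/\mu$ and $\delta=\epsilon=+\infty$. The only proximal subgradient at $x$ is $\xi=-4x/\mu$, and $d^2_-f(x|\xi)(w)=-2/\mu$ for every unit vector $w$. The hypotheses hold, and $d_S^2(0)=\mu/2=(\mu/2)f(0)$.

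## 4. Conditions in terms of descent and lower Dini derivatives.

The derivation of (5) used no linear structure. It therefore also proves the following known criterion (compare [5, Theorem 3.2] and [10, Theorem 3.1]).

THEOREM 4.1. *Let $C$ be a closed subset of a complete metric space $X$, let $f:X\to(-\infty,+\infty]$ be l.s.c., and let $0<\mu<+\infty$ and $0<\epsilon\le+\infty$. Assume that for every $x\in C\cap f^{-1}(0,\epsilon)$ and every $c\in(0,\mu^{-1})$, some $y\in C$ satisfies*

$$f(y)_++c\,d(y,x)<f(x). \tag{10}$$

*Then $d_{S\cap C}(u)\le\mu f(u)_+$ for every $u\in C$ with $f(u)<\epsilon$. In particular, $S\cap C\neq\emptyset$ if such a $u$ exists.*

*Proof.* Let $u\in C$ with $0<f(u)<\epsilon$, and let $0<c<\mu^{-1}$. Run the iteration of section 2 in the complete metric space $C$. Its limit $x\in C$ satisfies (5) for all $v\in C$, with distances in place of norms. The first inequality gives $f(x)<\epsilon$, and the second excludes (10). Hence $x\in S\cap C$ and $d_{S\cap C}(u)\le f(u)/c$. Let $c\uparrow\mu^{-1}$. □

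*Remark* 4.1. In complete spaces this yields the three criteria of [21, Theorem 4.1]. Take $C=X$ for their statement (i) and the given set $C$ for their statement (iii). For their statement (ii) at a point $u$, take the closed ball about $x_0$ of radius $\max\{\rho\delta,d(u,x_0)\}$, in their notation. We do not revisit the implications among these statements that they record for incomplete spaces.

The lower Dini condition of [21, Theorem 4.3] follows as well. Suppose that $X$ is a Banach space, $0<f(x)<\epsilon$, and a unit vector $w$ satisfies

$$\liminf_{w'\to w,\ t\to0^+}\frac{f(x+tw')-f(x)}{t}\le-\mu^{-1}.$$

Choose $(t_n,w_n)$ realizing this lower limit. Since $f=f_+$ near $x$, for each $c\in(0,\mu^{-1})$ the point $y=x+t_nw_n$ satisfies (10) when $n$ is large.
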